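# Counting Irremovable Equilibria in the Nonlinear May–Wigner Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonlinear May–Wigner model, $N$ relaxing variables interact through a homogeneous isotropic Gaussian vector field. Beyond May's threshold the mean number of equilibria is exponential in $N$. We ask how few equilibria can be left by a uniformly small change of the field. Suppose that the gradient and solenoidal parts of the field have the same covariance profile, or that one of them is absent. We prove that throughout the phase of absolute instability, a suitable perturbation of any fixed size leaves a single equilibrium, with probability exponentially close to one. This covers divergence-free couplings of every strength beyond the threshold. In the phase of relative instability the mean number of irremovable equilibria is exponential. As the size of the perturbation tends to zero, its growth rate tends to that of the stable equilibria. We also show that some condition on the covariance profiles is necessary.

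---

How much of the complexity of a large system would be left if its equations were changed slightly? In 1972 May [1] argued that an equilibrium of many randomly interacting species turns unstable once the interactions exceed a sharp threshold. His argument was linear and concerned one equilibrium. Fyodorov and Khoruzhenko [2] gave it a global counterpart by replacing the random matrix with a Gaussian vector field. They found that at May's threshold the mean number of equilibria passes from one to exponentially many, and they called the two regimes topologically trivial and non-trivial.

This count has since been refined. Ben Arous, Fyodorov and Khoruzhenko [3] divided the non-trivial regime into two phases. The mean number of stable equilibria is exponentially small in the phase of *absolute instability* and exponentially large in the phase of *relative instability*. Kivimae [4] proved concentration of such counts for related models on the sphere. Lacroix-A-Chez-Toine, Le Doussal and Ros [5] computed typical growth rates by the replica method, and found that the typical total count becomes exponential at the same threshold as the mean.

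All of this work counts exact solutions, although the equations of a real system are known only up to some tolerance. A non-degenerate equilibrium survives small perturbations, but how small they must be depends on $N$. It is therefore natural to fix the tolerance, let $N$ grow, and ask how many equilibria every system within that tolerance must have. For deterministic maps, such questions belong to the theory of robust zeros [6, 7] and coarse counting [8]. We know of no such count for a high-dimensional random system. Local analysis does not supply it: equilibria can be removed only in pairs of opposite sign, so each needs a partner, which may be far away.

In this paper we carry out this count for the model of [2]. Under a condition on the covariances, which holds when the two profiles coincide, the transition in the mean count takes place on the boundary between absolute and relative instability. For divergence-free couplings there is no transition at all.

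The proof pairs equilibria by following them under Gaussian smoothing, as is done with image features in scale-space theory [9]. A diffusion along the near-kernel of the Jacobian then undoes the smoothing. The idea of moving in an extensive subspace selected by the derivatives of a random field is due to Subag [10]. Montanari and Subag [11] applied it to random equations, and Jekel, Sandhu and Shi [12] used random steps whose covariance is a function of the Hessian. We also use the principle, familiar from the overlap gap property [13], that the outputs of a stable algorithm cannot straddle a gap.

## Model

The system introduced in [2] is
$$
\dot x=-\mu x+f(x),\qquad f_i=-\frac{\partial V}{\partial x_i}+\frac1{\sqrt N}\sum_{j=1}^N\frac{\partial A_{ij}}{\partial x_j},\qquad x\in\mathbb R^N. \tag{1}
$$
The matrix $A$ is antisymmetric. The fields $V$ and $A_{ij}$, $i<j$, are independent, centred and Gaussian, with covariances $v^2\Gamma_V(|x-y|^2)$ and $a^2\Gamma_A(|x-y|^2)$. Each profile is independent of $N$ and has the form $\Gamma(r)=\int e^{-sr}\gamma(ds)$, normalised by $\Gamma''(0)=1$. We assume that $\gamma_V,\gamma_A$ are finite measures on $(0,\infty)$ with all moments finite, so that the fields are smooth. Averages over the fields are written $\langle\cdot\rangle$.

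The two control parameters are
$$
\tau=\frac{v^2}{v^2+a^2},\qquad m=\frac{\mu}{\alpha\sqrt N},\qquad\text{where }\alpha=2\sqrt{v^2+a^2}.
$$
Equilibria are the zeros of
$$
F(x)=mx-g(x),\qquad g=\frac{f}{\alpha\sqrt N}.
$$
In these units $|g(x)|$ is of order one. For $\delta>0$, define the *number of irremovable equilibria* by
$$
\mathcal N_\delta=\min\Big\{\#\{x:F(x)+p(x)=0\}\ :\ p\in C(\mathbb R^N,\mathbb R^N),\ \sup_x|p(x)|<\delta\Big\}. \tag{2}
$$
Thus $\delta$ measures the relative error allowed in the interaction. Since $F+p$ points outwards on large spheres, $\mathcal N_\delta\ge1$.

From now on $0<m<1$, and $m,\tau,\delta$ are fixed as $N\to\infty$. The mean number of all equilibria then grows at the rate $\Sigma_{tot}=\frac12(m^2-1)-\ln m>0$, whatever the value of $\tau$ [2]. The rate found in [3] for stable equilibria is smaller:
$$
\Sigma_{st}(m,\tau)=m-1-\ln m-\frac{(1-m)^2}{2\tau}. \tag{3}
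$$
It is positive exactly when
$$
\tau>\tau_0(m)=\frac{(1-m)^2}{2(m-1-\ln m)}.
$$
Absolute instability is the region below this curve. Our proofs do not use the interpretation of (3) as a count of stable equilibria.

Below, $C$ and $c$ denote positive constants that do not depend on $N$.

## Results

The answer is simplest under the condition
$$
\tau\in\{0,1\}\qquad\text{or}\qquad \Gamma_V''(r)\le\Gamma_A''(r)\ \text{ for all } r\ge0, \tag{4}
$$
which holds in particular when $\Gamma_V=\Gamma_A$.

**Theorem 1.** *Assume (4).*

*(a) If $0\le\tau\le\tau_0(m)$, then for every $\delta>0$ there is $c>0$ such that $\langle\mathcal N_\delta\rangle\le1+e^{-cN}$ for large $N$. In particular, $\mathcal N_\delta=1$ with probability at least $1-e^{-cN}$.*

*(b) If $\tau_0(m)<\tau\le1$, then*
$$
\lim_{\delta\downarrow0}\liminf_{N\to\infty}\frac{\ln\langle\mathcal N_\delta\rangle}N
=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac{\ln\langle\mathcal N_\delta\rangle}N=\Sigma_{st}(m,\tau).
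$$

To treat arbitrary profiles we smooth the field. For $t\ge0$, let $g(x,t)$ be the average of $g(x+\sqrt{t/N}\,\xi)$ over a standard Gaussian vector $\xi$, and put $F(x,t)=mx-g(x,t)$. Then
$$
\partial_tF=\frac1{2N}\Delta F. \tag{5}
$$
The smoothed system is again of the form (1). For large $N$ its parameters approach
$$
m_t=\frac m{\sqrt{\beta(t)}},\qquad\tau_t=\frac{\theta(t)}{\beta(t)},
$$
where
$$
\theta(t)=\tau\Gamma_V''(2t),\qquad\beta(t)=\theta(t)+(1-\tau)\Gamma_A''(2t).
$$
The function $\beta$ decreases from $1$ to $0$, so $m_{t_*}=1$ for a unique $t_*$. Set
$$
\Sigma^*=\max_{0\le t\le t_*}\Sigma_{st}(m_t,\tau_t)\ \ge0
$$
if $\tau>0$, and $\Sigma^*=0$ if $\tau=0$.

**Theorem 2.** *Let $\Gamma_V,\Gamma_A$ be arbitrary profiles as in the Model section. For every $\delta>0$ there is $c>0$ such that, for large $N$,*
$$
\langle\mathcal N_\delta\rangle\le1+e^{N(\Sigma^*-c)}. \tag{6}
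$$
*If $\tau>0$, then also*
$$
\lim_{\delta\downarrow0}\liminf_{N\to\infty}N^{-1}\ln\langle\mathcal N_\delta\rangle\ge\Sigma_{st}(m,\tau). \tag{7}
$$

Theorem 1 follows. This is immediate for $\tau=0$. For $\tau>0$, condition (4) gives $\tau_t\le\tau$, and $\Sigma_{st}$ is non-decreasing in $\tau$. Moreover $\partial_m\Sigma_{st}=(1-m)(1/\tau-1/m)$, so the maximum of $\Sigma_{st}(\cdot,\tau)$ on $[m,1]$ is attained at an endpoint. As $\Sigma_{st}(1,\tau)=0$, we get $\Sigma^*=\max\{\Sigma_{st}(m,\tau),0\}$.

The next result shows that at strong coupling the exponential growth is not an effect of rare realisations. It also shows that (4) cannot simply be dropped.

**Theorem 3.** *(a) If $\tau>0$, there is $C_*=C_*(\tau,\Gamma_V,\Gamma_A)$ such that, for every $0<m<1$ and $0<\delta\le1$,*
$$
(C_*m)^{-N}\le\mathcal N_\delta\le m^{-N}
$$
*with probability tending to one.*

*(b) There exist $m$, $\tau\le\tau_0(m)$, $\delta>0$ and profiles violating (4) for which $\mathcal N_\delta$ is exponentially large with probability tending to one.*

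The main task is to prove (6). We give the argument here and defer its ingredients.

Choose a regular value $\delta'\in(\delta/4,\delta/2)$ of $|F(\cdot,0)|$, and call the connected components of $\{|F(\cdot,0)|\le\delta'\}$ *cells*. Let $J=D_xF$. The *sign* of an equilibrium is the sign of $\det J$, and the degree of a cell $U$ is the sum of the signs of its equilibria. Equilibria of opposite sign in one cell can be cancelled, which gives
$$
\mathcal N_\delta\le\sum_U|\deg U|. \tag{8}
$$
We also have the crude bound
$$
\langle\mathcal N_\delta^2\rangle^{1/2}\le e^{C_\delta N}. \tag{9}
$$
Both are proved in Materials and Methods.

Smoothing tells us which equilibria to pair. For fixed $T$, the set
$$
Z=\{(x,t):0\le t\le T,\ F(x,t)=0\}
$$
is almost surely a finite union of circles and arcs, whose endpoints lie at $t=0$ or $t=T$. Every equilibrium is an endpoint of an arc. If both endpoints of an arc lie at $t=0$, their signs are opposite [14, Ch. 5]. We need to know when they also lie in the same cell.

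Write $J=\lambda I-X$, where $\lambda=N^{-1}\operatorname{Tr}J$. The limiting spectrum of $X(x,t)$ meets the real axis in $[-\rho(t),\rho(t)]$. We measure the position of $\lambda$ relative to this interval by
$$
\psi(x,t)=|\lambda(x,t)|-\rho(t),\qquad\rho=\frac{\beta+\theta}{\sqrt\beta}. \tag{10}
$$
Where $\psi$ is negative or small, $J$ has extensively many small singular values. Put
$$
T_0=t_*+1,\qquad\varepsilon=\frac{\delta}{1000\sqrt{T_0}}.
$$

**Proposition 4.** *For every $K>0$ and large $N$, the following holds outside an event of probability $e^{-KN}$. Any two equilibria joined by a path in*
$$
\{(x,t):0\le t\le T_0,\ F(x,t)=0,\ \psi(x,t)\le\varepsilon\}
$$
*lie in the same cell.*

This is the central step, and it is proved in the Supporting Information. The remaining arcs can be counted by the Kac–Rice formula. Let $n_T$ be the number of zeros of $F(\cdot,T)$, let $n_0$ be the number of equilibria with $\psi\ge\varepsilon/2$, and let $\mathcal L$ be the length of $Z\cap\{\psi\ge\varepsilon/2\}$.

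**Proposition 5.** *There are $T\in(t_*,T_0]$ and $c>0$ such that, for large $N$,*
$$
\langle n_T\rangle\le1+e^{-cN},\qquad\langle n_0\rangle+\langle\mathcal L\rangle\le e^{N(\Sigma^*-c)}.
$$

Take this $T$, and take $K=2C_\delta+2$. Outside an event of probability $2e^{-KN}$, Proposition 4 applies and $\psi$ is $C$-Lipschitz along $Z$. The latter holds on the event $\Omega_K$ defined in Materials and Methods.

Consider an arc that has both ends at $t=0$ and satisfies $\psi\le\varepsilon$ throughout. Its endpoints cancel in (8). Every other equilibrium falls into one of three classes:

- Its arc ends at $t=T$.
- It has $\psi\ge\varepsilon/2$.
- It has $\psi<\varepsilon/2$, and its arc reaches $\{\psi>\varepsilon\}$.

In the last case the arc contributes at least $\varepsilon/(2C)$ to $\mathcal L$, and it has only two ends. Hence
$$
\sum_U|\deg U|\le n_T+n_0+\frac{4C}{\varepsilon}\,\mathcal L .
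$$
By (9) and Cauchy–Schwarz, the exceptional event contributes $O(e^{-N})$ to $\langle\mathcal N_\delta\rangle$. Since $\Sigma^*\ge0$, Proposition 5 now gives (6).

## Discussion

Theorem 1 gives a topological meaning to a curve that was found by linear stability analysis. Under (4), a system below the curve is, with high probability, uniformly close to one with a single equilibrium. The perturbation we construct is smooth and compactly supported, and it leaves one of the original equilibria untouched. Above the curve, the number of irremovable equilibria is still, in the mean, exponentially smaller than the total.

This bears on attempts to explain complicated dynamics by an abundance of equilibria. With high probability, $F$ has a Lipschitz constant independent of $N$ on any fixed ball. By Gronwall's inequality, trajectories of the perturbed and original systems that start together in such a ball stay close for times of order $\ln(1/\delta)$, uniformly in $N$. In the setting of Theorem 1(a), motion on any fixed time interval can therefore be reproduced, to any accuracy, by a system with one equilibrium.

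The results have three limitations. First, our perturbations are small in the uniform norm and need not preserve a gradient or divergence-free structure. They need not be steep, but we do not know whether their derivatives can be made small. Second, $\delta$ is fixed, and we have not found how fast it may decrease with $N$. Third, Theorem 1(b) concerns the mean. The calculations in [5] suggest that the threshold for typical exponential growth lies somewhat above $\tau_0(m)$ and depends on the profiles. Locating it remains open.

## Materials and Methods

**Gaussian estimates.** Let $w$ be a unit vector. The spectral measure of $w\cdot g(\cdot,t)$ is a sum of two parts. In each, $s$ is distributed according to $\gamma_V$ or $\gamma_A$, the wave vector $k$ is $N(0,2sI)$, and the weight is, respectively,
$$
\frac{\tau(k\cdot w)^2}{4N}\,e^{-t|k|^2/N}\qquad\text{or}\qquad\frac{(1-\tau)\big(|k|^2-(k\cdot w)^2\big)}{4N^2}\,e^{-t|k|^2/N}.
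$$
The moments of $k\cdot w$ and $|k|^2/N$ are bounded by multiples of powers of $s$, uniformly in $N$. Hence $w\cdot\partial_t^jD^lg[v_1,\dots,v_l]$ has variance at most $C/N$ for unit vectors $v_i$.

If $B$ is symmetric and traceless, the fourth moment of $k^TBk$ is at most $Cs^4(\operatorname{Tr}B^2)^2$. Writing $B\!:\!D^2=\sum_{ij} B_{ij}\partial_i\partial_j$, we get
$$
\operatorname{Var}\big(w\cdot(B\!:\!D^2g)\big)\le C\operatorname{Tr}B^2/N. \tag{11}
$$
The covariance of $g$ is even in $x-y$. So, at a given point, $J$ is independent of all derivatives of $g$ of even order, and in particular of $\partial_tF$.

The variance bound shows that the canonical metric of each process $w\cdot\partial_t^jD^lg[v_1,\dots,v_l]$ is at most $CN^{-1/2}\min\{1,\text{Euclidean distance}\}$. Its index set has dimension $O(N)$. Dudley's bound and Gaussian concentration [15] therefore give, for multilinear operator norms and all $R,y>0$,
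$$
\Pr\Big(\sup_{|x|\le R,\ t\le T_0}\|\partial_t^jD^lg\|>C\sqrt{\ln(2+R)}+y\Big)\le e^{-cNy^2}. \tag{12}
$$
If only $t=0$ is considered, the constants do not depend on $m$.

Summing (12) over dyadic radii shows that $\sup_{t\le T_0}|g(x,t)|=o(|x|)$ almost surely. It also yields, for each $K$, constants $R,L$ and an event $\Omega_K$ of probability at least $1-e^{-KN}$ on which, for all $t\le T_0$:

- every zero of $F(\cdot,t)$ has $|x|<R$;
- $\|\partial_t^jD^lF\|\le L$ for $j\le1$, $l\le4$ and $|x|\le R':=R+\sqrt{T_0}+1$.

**Kac–Rice formulas.** By homogeneity, the level set $\{F=h\}$, together with the field $g$ seen from its points, has the same law as $\{F=0\}$ up to translation by $h/m$. Sard's theorem then shows that $0$ is almost surely a regular value of $F$, $F(\cdot,0)$ and $F(\cdot,T)$. This justifies the description of $Z$ given above.

Let $\omega(x,t)\ge0$ be a function of $t$ and of the field $g$ translated by $x$. Average over $h$ with a probability density $q$, and apply the area or coarea formula. Homogeneity and the identity $\int q(mx-y)\,dx=m^{-N}$ give
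$$
\Big\langle\sum_{x:F(x,t)=0}\omega\Big\rangle=m^{-N}\big\langle\omega\,|\det J|\big\rangle, \tag{13}
$$
$$
\Big\langle\int_Z\omega\,d\mathcal H^1\Big\rangle=m^{-N}\int_0^T\Big\langle\omega\,\det\big(JJ^T+\partial_tF\,\partial_tF^T\big)^{1/2}\Big\rangle dt. \tag{14}
$$
The right-hand sides are evaluated at $x=0$.

**Removing equilibria: proof of (8) and (9).** We use Hopf's extension theorem [14, Ch. 5]. It states that a map from the boundary of a compact connected oriented $N$-manifold to $S^{N-1}$ extends to the manifold if and only if its degree is zero. This use of it is standard in the study of robust zeros [7].

Let $N\ge2$. In each cell $U$, select $|\deg U|$ equilibria having the sign of $\deg U$, and delete small balls around them. The remainder $U'$ is connected, and $F/|F|$ has degree zero on $\partial U'$. So $U'$ carries a smooth nowhere vanishing field $G$ that equals $F$ near $\partial U'$, and we may arrange that $|G|\le\delta'$. Put $G=F$ elsewhere. Then $|G-F|\le2\delta'<\delta$, and only the selected equilibria remain. This proves (8).

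Steep perturbations can be avoided. If $\pi$ is the projection onto the ball of radius $\delta'$, then $(1-\iota)(F-\pi\circ F)+\iota G$ has the same zeros as $G$ for $0<\iota<1$ and is within $\delta$ of $F$. For small $\iota$, its local Lipschitz constant exceeds that of $F$ by as little as we wish.

For $|h|<\delta/4$, the fields $F-h$ and $F$ have the same degree on each cell. So the right side of (8) is at most $\#F^{-1}(h)$ for almost every such $h$. Averaging over $h$ gives
$$
\mathcal N_\delta\le\frac1{\operatorname{Vol}\{|h|<\delta/4\}}\int\mathbf 1\{|F|<\delta/4\}\,|\det J|\,dx .
$$
Here $F(x)$ and $J(x)$ are independent, $\langle(\det J)^2\rangle\le\langle\|J\|^{2N}\rangle\le C^N$, and
$$
\Pr(|F(x)|<\delta/4)\le e^{-cN(m|x|-\delta/4)_+^2}.
$$
Minkowski's inequality and polar coordinates give (9).

**Real elliptic matrices.** Smoothing replaces $e^{-sr}$ in each profile by $(1+4st/N)^{-N/2}e^{-sr/(1+4st/N)}$. Define $\theta_N,\beta_N$ like $\theta,\beta$, with $\Gamma''(2t)$ replaced by $\int s^2(1+4st/N)^{-N/2-2}\gamma(ds)$. Then $\theta_N\to\theta$ and $\beta_N\to\beta$ in $C^1[0,T_0]$.

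Differentiating the covariances, as in [2], shows that at a fixed point $(x,t)$ the variables $\lambda$ and $X$ are independent. The first is Gaussian with mean $m$ and variance $\theta_N(N+2)/N^2$. The second has the law of the traceless part of
$$
\sqrt{\tfrac12(\beta_N+\theta_N)}\;S_++\sqrt{\tfrac12(1+\tfrac2N)(\beta_N-\theta_N)}\;S_- .
$$
Here $S_+$ is a GOE matrix and $S_-$ is an independent antisymmetric Gaussian matrix, both with off-diagonal variance $1/N$. Thus $X=\sqrt\beta\,X_{\tau_t}+o(1)$ in operator norm, in mean and uniformly in $t$, where
$$
X_\tau=\sqrt{\tfrac12(1+\tau)}\,S_++\sqrt{\tfrac12(1-\tau)}\,S_-
$$
is the real elliptic matrix. We need two known facts about it, valid for $0\le\tau\le1$.

**(E1)** For real $\ell$, the empirical singular value distribution of $\ell I-X_\tau$ converges in probability to a law $\nu_{\ell,\tau}$. The support of this law contains $0$ if $|\ell|\le1+\tau$, and
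$$
\int\ln y\,\nu_{\ell,\tau}(dy)=\Phi_\tau(\ell):=\begin{cases}\dfrac{\ell^2}{2(1+\tau)}-\dfrac12,&|\ell|\le1+\tau,\\[3mm]\ln w+\dfrac\tau{2w^2},&|\ell|=w+\dfrac\tau w,\ w\ge1.\end{cases}
$$
Indeed, $X_\tau$ converges in $*$-moments to the elliptic element of free probability. The Brown measure of that element is uniform on the ellipse with semi-axes $1\pm\tau$ [16, Example 5.3], and is the semicircle law if $\tau=1$. The integral above is the logarithmic potential of this measure. The claim about the support holds because a Brown measure is carried by the spectrum.

For Lipschitz test functions the means converge too. By Weyl's inequality they converge uniformly on compact sets of $(\ell,\tau)$, to continuous limits.

**(E2)** For $\ell_0>1+\tau$ there is $c>0$ such that, with probability tending to one, the least singular value satisfies $s_{\min}(\ell I-X_\tau)\ge c$ for all $\ell\ge\ell_0$ [17, Theorem 2.10].

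Put $D_\zeta=\det(JJ^T+\zeta^2I)^{1/2}$ and $\varphi_t(\lambda)=\Phi_{\tau_t}(\lambda/\sqrt\beta)-\ln m_t$. Given $c_0,\Lambda>0$, there is $\zeta\in(0,1]$ such that, for large $N$,
$$
m^{-N}\langle D_\zeta^2\,|\,\lambda\rangle^{1/2}\le e^{N(\varphi_t(\lambda)+c_0)},\qquad|\lambda|\le\Lambda,\ t\le T_0. \tag{15}
$$
To see this, note that $\ln D_\zeta$ is a $C/\zeta$-Lipschitz function of the standard Gaussians defining $X$. Hence
$$
\langle D_\zeta^2|\lambda\rangle\le\exp\big(2\langle\ln D_\zeta|\lambda\rangle+C/\zeta^2\big).
$$
Now apply (E1), and then Dini's theorem as $\zeta\downarrow0$.

For every $\lambda$, the left side of (15) is at most $C^N(1+|\lambda|)^N$. The Gaussian tail of $\lambda$ therefore makes the range $|\lambda|>\Lambda$ negligible, at any prescribed exponential rate, once $\Lambda$ is large.

For $\tau>0$, including the density of $\lambda$ produces the exponent
$$
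\Theta_t(\lambda)=\varphi_t(\lambda)-\frac{(\lambda-m)^2}{2\theta(t)}.
$$
It is jointly continuous and strictly concave in $\lambda$, and $\Theta_t(-\lambda)\le\Theta_t(\lambda)$ for $\lambda\ge0$. Its derivative with respect to $\ell=\lambda/\sqrt\beta$, at $\ell=w+\tau_t/w$ with $w\ge1$, equals $(m_t-w)/\tau_t$. Substitution then gives two facts.

- For $t\le t_*$, the function $\Theta_t$ is strictly decreasing on $[\rho(t),\infty)$, and $\Theta_t(\rho(t))=\Sigma_{st}(m_t,\tau_t)$.
- For $t>t_*$, its maximum is $0$, attained at $\lambda_*(t)=m+\theta(t)/m>\rho(t)$.

**Proof of Proposition 5.** If $\tau=0$, then $\lambda\equiv m$ and $\psi=m-\sqrt{\beta(t)}$. For $T$ slightly above $t_*$ we have $\psi<\varepsilon/2$ whenever $t\le T$, so $n_0=\mathcal L=0$.

If $\tau>0$, consider the continuous function
$$
H(t)=\sup\{\Theta_t(\lambda):|\lambda|\ge\rho(t)+\varepsilon/2\}.
$$
It is strictly below $\Sigma^*$ on $[0,t_*]$, and hence on $[0,T]$ for some $T\in(t_*,T_0]$. We have
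$$
|\det J|\le D_\zeta,\qquad\det\big(JJ^T+\partial_tF\,\partial_tF^T\big)^{1/2}\le D_\zeta\,\big(1+|\partial_tF|/\zeta\big).
$$
The last factor is independent of $J$ and has bounded mean. So (13)–(15), with $c_0$ small, give the bound on $\langle n_0\rangle+\langle\mathcal L\rangle$.

The bound on $n_T$ is the trivial-phase result of [2], which we need with an exponential error and for the exact covariance. The signs of the zeros of $F(\cdot,T)$ sum to one, so
$$
\langle n_T\rangle=1+2m^{-N}\big\langle|\det J|\,\mathbf 1\{\det J<0\}\big\rangle .
$$
Fix $\lambda_1\in(\rho(T),\lambda_*(T))$, where $\lambda_*=m$ if $\tau=0$. The range $\lambda\le\lambda_1$ does not occur if $\tau=0$. Otherwise its contribution is exponentially small, because $\Theta_T\le\Theta_T(\lambda_1)<0$ there.

If $\lambda>\lambda_1$ and $\det J<0$, then $X$ has a real eigenvalue above $\lambda_1$, so $\inf_{y\ge\lambda_1}s_{\min}(yI-X)=0$. This infimum is a $CN^{-1/2}$-Lipschitz function of the underlying Gaussians, and by (E2) its median is bounded away from zero. It therefore vanishes with probability at most $e^{-cN}$. Apply Cauchy–Schwarz given $\lambda$, and use (15) with $c_0<c/4$. Since $\Theta_T\le0$, or $\varphi_T(m)=0$ if $\tau=0$, this contribution is exponentially small as well. ∎

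**Proof of (7).** Take $t=0$, $\ell>1+\tau$ and $c_0>0$. By (E1), (E2) and the independence of $\lambda$ and $X$, there is $c_2>0$ such that the event
$$
\lambda\in[\ell,\ell+1/N],\qquad s_{\min}(J)\ge c_2,\qquad|\det J|\ge e^{N(\Phi_\tau(\ell)-c_0)}
$$
at a given point $x$ has probability $e^{-N(\ell-m)^2/(2\tau)+o(N)}$. Require in addition that $\|D^2g\|\le L_1$ on the unit ball around $x$. By (12), a large constant $L_1\ge2c_2$ reduces the probability by at most one half. By (13), the mean number of equilibria with all these properties is at least $e^{N(\Theta_0(\ell)-c_0)+o(N)}$.

At such an equilibrium, $|F(x+y)-Jy|\le L_1|y|^2/2$ for $|y|\le1$. Put $r=c_2/L_1$. Distinct equilibria of this kind are then at least $2r$ apart. If $\delta\le c_2r/2$ and $\sup|p|<\delta$, then
$$
|(F+p)(x+y)-Jy|<|Jy|\qquad\text{for }|y|=r.
$$
So $F+p$ has non-zero degree, and hence a zero, in each of these disjoint open balls. Letting $c_0\downarrow0$ and $\ell\downarrow1+\tau$ proves (7). ∎

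**Proof of Theorem 3.** The upper bound in (a) follows from (6), the inequality $\Sigma^*\le-\ln m$ and Markov's inequality.

For the lower bound we find many unit spheres on which $g$ points inwards. For $|w|=1$, let $\Xi(x,w)=-w\cdot g(x+w)$, and let $\bar\Xi(x)$ be its average over $w$. By isotropy, $\Xi^\circ=\Xi(x,\cdot)-\bar\Xi(x)$ is independent of $\bar\Xi(x)$. With $z=x-y$ and the profiles evaluated at $|z|^2$,
$$
N\langle g(x)g(y)^T\rangle=-\tau\Big(\tfrac12\Gamma_V'I+\Gamma_V''zz^T\Big)-(1-\tau)\Big(\tfrac{N-1}{2N}\Gamma_A'I+\tfrac1N\Gamma_A''\big(|z|^2I-zz^T\big)\Big).
$$
Independent uniform unit vectors are asymptotically orthogonal, so $N\operatorname{Var}\bar\Xi\to\tau\Gamma_V''(2)>0$. The norm of the right side tends to zero as $|z|\to\infty$, uniformly in $N$. Hence there is $d_0$ such that, for large $N$,
$$
\langle\Xi(x,w)\,\Xi(x',w')\rangle\le\tfrac34\operatorname{Var}\bar\Xi\qquad\text{whenever }|x-x'|\ge d_0.
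$$

In a ball of radius $R_1$, choose at least $(R_1/d_0)^N$ points $x_i$ at mutual distances at least $d_0$. Let $\Xi'_i$ be independent copies of the process $\Xi^\circ+\bar\Xi/2$. For equal indices $i$, the processes $\Xi(x_i,w)$ and $\Xi_i'(w)$ have the same increment variances. For distinct indices, those of $\Xi$ are at least as large. Under these two conditions, Gordon's comparison theorem [18] gives the first inequality in
$$
\Big\langle\max_i\min_w\Xi(x_i,w)\Big\rangle\ge\Big\langle\max_i\min_w\Xi'_i(w)\Big\rangle\ge c\sqrt{\ln(R_1/d_0)}-C .
$$
For the second, choose the index with the largest copy of $\bar\Xi$ and bound $\Xi^\circ$ by (12).

Fix $R_1$ so that the right side exceeds $4$. By Gaussian concentration, any given ball of radius $R_1+2$ contains, with probability $1-o(1)$, a unit sphere on which the inward component of $g$ is at least $3$.

For small $m$, the ball $|x|<1/m$ contains at least $(Cm)^{-N}$ disjoint balls of radius $R_1+2$. By Markov's inequality, with probability tending to one, at least half of them contain such a sphere. On each of these spheres the outward component of $F$ is at least $2$, so $F+p$ vanishes inside it. This proves (a), after enlarging $C_*$ so that the lower bound is trivial for the remaining $m$.

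For (b), fix $\Gamma_V$ and let $C_*$ be the constant for $\tau=1$. Since $\tau_0(m)\sim1/(2\ln(1/m))$ as $m\to0$, we can choose $m$ and $\tau=\tau_0(m)$ with $m'=m/\sqrt\tau<1/C_*$.

Replace $\Gamma_A(r)$ by $b^{-2}\Gamma_A(br)$. This turns the solenoidal part $g_A(x)$ of $g$ into $b^{-1/2}g_A(\sqrt b\,x)$. For large fixed $b$, (12) shows that this part is at most $\sqrt\tau$ on $|x|\le1/m'$, with probability tending to one. On that ball, $F/\sqrt\tau$ is then within $1$ of a gradient system with parameter $m'$. The spheres found above for the gradient system give $\mathcal N_\delta\ge(C_*m')^{-N}$ for $\delta\le\sqrt\tau$. By Theorem 1(a), these profiles violate (4). ∎

## Supporting Information

Here we prove Proposition 4. From a zero $(x,t)$ of the smoothed field we run a diffusion for time $t$, while the smoothing is reduced to zero. The diffusion moves only in directions in which $F$ hardly changes to first order. These directions are numerous enough for the second-order change to match the Laplacian in (5). The endpoint is therefore an approximate equilibrium of the original system. We then show that it selects one cell, and that this cell does not change along the path.

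We work on $\Omega_{K+1}$, with its constants $R,R',L$, and write $\|M\|_2=(N^{-1}\operatorname{Tr}MM^T)^{1/2}$.

### The near-kernel of the Jacobian

Let $\bar\lambda$ be the point of $[-\rho(t),\rho(t)]$ nearest to $\lambda$, and put $\bar J=\bar\lambda I-X$. Then $\|J-\bar J\|=\psi_+$. For a constant $\eta\in(0,1]$, to be chosen below, define
$$
P=\big(I-\bar J^T\bar J/\eta^2\big)_+,\qquad\sigma=\frac P{\|P\|_2},\qquad B=\frac{\sigma^2-I}N .
$$
Here $(\cdot)_+$ is the positive part of a symmetric matrix. Wherever $P\ne0$,
$$
\|\sigma\|_2=1,\qquad\operatorname{Tr}B=0,\qquad\|\bar J\sigma\|_2\le\eta,\qquad|\operatorname{Tr}BX-\bar\lambda|\le\eta. \tag{16}
$$
The last inequality follows from $\operatorname{Tr}BX=\bar\lambda-N^{-1}\operatorname{Tr}\sigma\bar J\sigma$.

**Lemma 6.** *Let $\kappa_N=-2\theta_N'/(\beta_N+\theta_N)$. There is $c_1>0$ such that, for large $N$, on $\Omega_{K+1}$ and outside an event of probability $e^{-cN^2}$, the following hold for all $|x|\le R'$ and $t\le T_0$:*
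$$
\|P\|_2\ge c_1,\qquad|B\!:\!D^2F|\le\eta,\qquad|B\!:\!D^2\lambda-\kappa_N\operatorname{Tr}BX|\le\eta. \tag{17}
$$

*Proof.* First fix $(x,t)$. Given $\lambda$, the quantity $\|P\|_2^2$ is the average of a Lipschitz function of the singular values of $\bar\lambda I-X$. It is therefore a $C/N$-Lipschitz function of the underlying standard Gaussians. Since $|\bar\lambda|\le\rho(t)$, (E1) and compactness bound its mean away from zero, uniformly in $\bar\lambda$ and $t$. So, for some $c_1>0$, we have $\|P\|_2\ge2c_1$ outside an event of probability $e^{-cN^2}$.

Condition on a value of $J$ for which this holds. Then $B$ is a fixed symmetric traceless matrix with $\operatorname{Tr}B^2\le1/(c_1^2N)$. The tensor $D^2F$ is independent of $J$. By (11), the centred Gaussian vector $B\!:\!D^2F$ has covariance at most $CN^{-2}I$. Its norm exceeds $\eta/2$ with probability at most $e^{-cN^2}$.

The Hessian $D^2\lambda$ is correlated with $J$, so for the third bound we compute the regression. Let $B$ be deterministic, symmetric and traceless, and let $M$ be any matrix. By isotropy, the covariances of $B\!:\!D^2\lambda$ and of $\operatorname{Tr}BX$ with $\operatorname{Tr}MJ$ are both constant multiples of $\operatorname{Tr}BM$. So subtracting from $B\!:\!D^2\lambda$ its regression on $\operatorname{Tr}BX$ leaves a variable independent of $J$.

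Let $g_V$ be the gradient part of $g$. Since $\lambda=m-N^{-1}\operatorname{div}g_V$, we have
$$
D^2\lambda=-N^{-1}\Delta Dg_V=-2\partial_tDg_V .
$$
Therefore
$$
\operatorname{Cov}(B\!:\!D^2\lambda,\operatorname{Tr}BX)=-\partial_t\operatorname{Var}\operatorname{Tr}(B\,Dg_V)=-\frac{2\theta_N'}N\operatorname{Tr}B^2 .
$$
Also $\operatorname{Var}\operatorname{Tr}BX=(\beta_N+\theta_N)\operatorname{Tr}B^2/N$, so the regression coefficient is $\kappa_N$. By isotropy, the variance of the residual is at most
$$
\operatorname{Var}(B\!:\!D^2\lambda)=2\operatorname{Tr}B^2\,\operatorname{Var}(\partial_1\partial_2\lambda)\le C\operatorname{Tr}B^2/N .
$$
For our $B$ this is $O(N^{-2})$. So the residual exceeds $\eta/2$ in modulus with conditional probability at most $e^{-cN^2}$.

Finally, take a net of mesh $N^{-C}$ in $\{|x|\le R'\}\times[0,T_0]$. It has $e^{O(N\ln N)}$ points, so the three bounds just proved hold at all of them outside an event of probability $e^{-cN^2}$. On $\Omega_{K+1}$ the matrix $P$ is Lipschitz in $(x,t)$, which gives $\|P\|_2\ge c_1$ everywhere. The other two expressions in (17) then have Lipschitz constants polynomial in $N$, and their bounds extend from the net when $C$ is large. ∎

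### A diffusion that undoes the smoothing

Fix a realisation in $\Omega_{K+1}$ satisfying (17). From now on the only randomness is a standard Brownian motion $W$ in $\mathbb R^N$, with probability $\mathbb P$ and expectation $\mathbb E$. All constants are uniform over these realisations.

On $|x|\le R'$ we have $\|\sigma\|\le1/c_1$. Moreover $\sigma$ is Lipschitz in $(x,t)$ for the norm $\|\cdot\|_2$, with a constant independent of $N$. This is because $\bar J$ is bounded and Lipschitz in operator norm, the positive part is a contraction in $\|\cdot\|_2$, and $\|P\|_2\ge c_1$. Outside this ball, redefine $\sigma$ as its value at the nearest point of the ball.

For $z=(x,t)$, let $Y$ solve
$$
dY_u=N^{-1/2}\sigma(Y_u,t-u)\,dW_u,\qquad Y_0=x,\qquad0\le u\le t,
$$
and write $Y^z=Y_t$. If $\phi$ solves the heat equation (5), as both $F$ and $\lambda$ do, Itô's formula gives
$$
d\phi(Y_u,t-u)=N^{-1/2}D\phi\,\sigma\,dW_u+\tfrac12B\!:\!D^2\phi\;du. \tag{18}
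$$

We must check that $\lambda$ does not drift away from the spectrum. Let $\kappa=\lim\kappa_N$. Differentiating $\rho$ in (10) gives
$$
-\rho'=-\frac{\theta'}{\sqrt\beta}-\frac{\beta'(\beta-\theta)}{2\beta^{3/2}}\ \ge\ -\frac{\theta'}{\sqrt\beta}=\frac{\kappa\rho}2 .
$$
Together with (16), (17) and $|\bar\lambda|\le\rho$, this shows that, for large $N$,
$$
\tfrac12|B\!:\!D^2\lambda|\le-\rho'+C_0\eta, \tag{19}
$$
where $C_0$ does not depend on $\eta$. Thus, as the smoothing is removed, the spectral interval widens at least as fast as $\lambda$ drifts, up to the error $C_0\eta$. Now choose $\eta$ so that
$$
\eta\le\varepsilon,\qquad T_0\eta\le\delta/8,\qquad C_0T_0\eta\le\varepsilon/2 .
$$

**Lemma 7.** *For large $N$ and every $z=(x,t)$ with $t\le T_0$, $F(z)=0$ and $\psi(z)\le\varepsilon$,*
$$
\mathbb P\big(|Y^z|\le R',\ |F(Y^z,0)|\le\delta/8\big)\ge0.99 .
$$

*Proof.* Stop the diffusion if $|Y_u-x|$ reaches $\sqrt{T_0}+1$ or $\psi(Y_u,t-u)$ reaches $2\varepsilon$. Until then $|Y_u|\le R'$.

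The stopped process $|Y_u-x|^2-u$ is a martingale with quadratic variation $O(1/N)$, because $\|\sigma\|_2=1$ and $\|\sigma\|\le1/c_1$. The martingale part $M_u$ of $\lambda(Y_u,t-u)$ also has quadratic variation $O(1/N)$. Integrating (19) gives
$$
\psi(Y_u,t-u)\le\psi(z)+C_0T_0\eta+|M_u|\le\tfrac32\varepsilon+|M_u| .
$$
By Doob's inequality, the diffusion is stopped with probability $O(1/N)$.

Now apply (18) to $F$, which starts at zero. By (17), the total drift is at most $T_0\eta/2\le\delta/16$. Before stopping, $\|J\sigma\|_2\le\eta+2\varepsilon\le3\varepsilon$, so the martingale part has mean square at most $9T_0\varepsilon^2$. Its norm exceeds $\delta/16$ with probability at most $2304\,T_0\varepsilon^2/\delta^2<0.003$. ∎

### The endpoint selects a cell

Let $Y,Y'$ start from $z,z'$ and be driven by the same $W$. Itô's isometry gives
$$
\frac d{du}\mathbb E|Y_u-Y_u'|^2\le C\big(\mathbb E|Y_u-Y'_u|^2+|t-t'|^2\big).
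$$
By Gronwall's inequality, $z\mapsto Y^z$ is continuous in mean square. For the same reason, the transition operators of the diffusion increase Lipschitz constants by at most a factor $C$.

It follows that every $1$-Lipschitz function $\chi$ satisfies
$$
\operatorname{Var}\chi(Y^z)\le C/N. \tag{20}
$$
To prove this, divide $[0,t]$ into $n$ equal steps $u_i$, and put $\chi_i(y)=\mathbb E[\chi(Y_t)\,|\,Y_{u_i}=y]$. These functions are $C$-Lipschitz, and
$$
\operatorname{Var}\chi(Y_t)=\sum_i\mathbb E\operatorname{Var}\big(\chi_{i+1}(Y_{u_{i+1}})\,\big|\,Y_{u_i}\big).
$$
Given $Y_{u_i}$, the next increment is a Gaussian vector with covariance at most $t(nNc_1^2)^{-1}I$, plus an error of mean square $O(n^{-2})$. The Gaussian Poincaré inequality bounds each term by $C/(nN)+O(n^{-2})$. Letting $n\to\infty$ proves (20).

**Proof of Proposition 4.** For each cell $U$, let
$$
U^\circ=\{x\in U:|x|\le R',\ |F(x,0)|\le\delta/8\}.
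$$
Distinct sets $U^\circ$ are at distance at least $d=\delta/(8L)$ from each other. Indeed, a segment joining two of them contains a point where $|F|>\delta'>\delta/4$.

Let $z$ be as in Lemma 7. The probabilities $\mathbb P(Y^z\in U^\circ)$ sum to at least $0.99$. If none exceeded $0.9$, we could divide the sets $U^\circ$ into two groups, each of probability at least $0.09$. Applying (20) to the distance from the first group would give $(0.09\,d)^2\le C/N$, which fails for large $N$. So there is a unique cell $U(z)$ with
$$
\mathbb P\big(Y^z\in U(z)^\circ\big)>0.9 .
$$

If $z'$ is another such point, close enough to $z$, then $|Y^z-Y^{z'}|<d$ with probability above $1/2$. This forces $U(z')=U(z)$. Thus $U(z)$ is locally constant, and hence constant along any path of the kind in the proposition. At $t=0$ we have $Y^z=x$, so $U(z)$ is the cell containing the equilibrium $x$. The two ends of the path therefore lie in the same cell.

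The excluded realisations have probability at most $e^{-(K+1)N}+e^{-cN^2}$, which is below $e^{-KN}$ for large $N$. ∎
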